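\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\go}{\,\mathsf{go}\,}
\newcommand{\quit}{\,\mathsf{quit}\,}
\newcommand{\commit}{\,\mathsf{commit}\,}
\newcommand{\ansA}{\mathsf{A}}
\newcommand{\ansB}{\mathsf{B}}
\newcommand{\rd}[1]{\langle #1\rangle}
\newcommand{\age}{\operatorname{age}}

\begin{document}

\title{Does any plan survive a degraded sensor?\\ A dichotomy for strong destructiveness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Saberifar, Ghasemlou, Shell, and O'Kane model damage to a robot by a set-valued
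label map, applied both to a planning problem and to its plans. The map is
strongly destructive if no solution survives it, and strongly non-destructive
if every solution does. They suggest that replanning decides the first
property and that the second may be hard. We show, under their language-based
definition of a solution, that the situation is the reverse. Over finite
alphabets, strong non-destructiveness is decidable in polynomial time for
state-determined problems. Strong destructiveness of a fixed finite observation
map is decidable if the map's images are pairwise equal or disjoint, and is
undecidable for every other such map. When all actions are always available and
executions never block, the property remains undecidable for a one-bit sensor
with three underlying observations, and this example is as small as possible.
\end{abstract}

\section{Introduction}\label{sec:intro}

When a robot's sensor deteriorates, its designer wants to know what becomes of
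the software. \citet{SGSO} give this question a precise form. Plans and
planning problems are both finite labeled graphs, called procrustean graphs or
p-graphs. A degradation is a label map $h$, which replaces each event by the
set of events that may now appear in its place. A solution $P$ of a problem $G$
\emph{survives} if $h(P)$ solves $h(G)$. The map is \emph{strongly destructive}
on $G$ if no solution survives, and \emph{strongly non-destructive} if all do.

Those authors remark that strong destructiveness can be decided by trying to
plan in $h(G)$. They leave open how to decide strong non-destructiveness, and
they anticipate that it may be difficult. A small scenario shows that the first
question needs another look.

\begin{example}[a threshold detector]\label{ex:threshold}
A wall is near ($a$), far ($b$), or at a borderline distance ($m$). The robot
must choose $\ansA$ if it is near and $\ansB$ if it is far. Either choice will
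do at the borderline, and a wrong choice is fatal. Now the range sensor is
reduced to one bit:
\[
 h(a)=\{0\},\qquad h(m)=\{0,1\},\qquad h(b)=\{1\}.
\]
The degraded problem is solved by choosing $\ansA$ on $0$ and $\ansB$ on $1$.
Yet no original solution survives. Each one makes some choice at $m$, say
$\ansA$. After relabeling it permits $\ansA$ on the reading $1$, which may have
come from a far wall.
\end{example}

One might hope to mend the replanning test. We prove that no algorithm can take
its place, even for the very sensor in this example. The contributions are as
follows.

\begin{enumerate}
\item In Section~\ref{sec:all} we characterize strong non-destructiveness for
arbitrary label maps on finite alphabets. The characterization can be checked
in polynomial time when the problem is state-determined.

\item In Section~\ref{sec:some} we classify all finite observation maps. Strong
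destructiveness is decidable if any two images $h(y),h(y')$ are equal or
disjoint. For every other map it is $\Pi^0_1$-complete, even on
state-determined problems for which both $G$ and $h(G)$ are solvable. For these
maps, no computable function bounds the size of a smallest surviving plan.

\item In Section~\ref{sec:total} we consider \emph{total} problems, in which
every action is always available and the world never falls silent.
Undecidability persists for a class of maps that includes
Example~\ref{ex:threshold} and all nontrivial bounded additive noise. For
finite total problems, transitivity of the relation `has a reading in common
with' guarantees decidability, and no weaker condition on that relation does.
\end{enumerate}

Section~\ref{sec:defs} recalls the model, and Section~\ref{sec:links} gives an
encoding shared by the two lower bounds. That encoding uses an idea from the
consensus games of \citet{BvdB}. We discuss this and other related work in
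Section~\ref{sec:related} and conclude in Section~\ref{sec:conclusion}.

\section{Plans, label maps, and survival}\label{sec:defs}

We use the definitions of \citet{SGSO}, restated in terms of languages.
References to their numbered statements follow the arXiv version.

Events are actions, from a non-empty set $U$, or observations, from a disjoint
non-empty set $Y$. A \emph{p-graph} is a finite directed bipartite graph with
action vertices and observation vertices. Edges leaving the former bear sets of
actions, and edges leaving the latter bear sets of observations. Its initial
vertices are all of one kind. An \emph{execution} is an event sequence that can
be traced from an initial vertex. The p-graph is \emph{state-determined} if it
has one initial vertex and the edges leaving each vertex have disjoint labels.

A \emph{planning problem} $G$ is a p-graph with a set of goal vertices. We
describe it by its set $W$ of executions and the set $F\subseteq W$ of
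\emph{goal executions}, those that reach only goal vertices. A \emph{plan} $P$
is a p-graph with a set of termination vertices. We describe it by its set $L$
of executions and the set $T\subseteq L$ of those that reach some termination
vertex. Plan and problem are assumed to start with the same kind of event. The
words in $L\cap W$ are the \emph{joint executions}.

\begin{definition}[solves]\label{def:solves}
The plan $(L,T)$ \emph{solves} the problem $(W,F)$ if the joint executions have
bounded length and every joint execution $s$ satisfies:
\begin{enumerate}
\item[(S1)] if $u$ is an action and $su\in L$, then $su\in W$;
\item[(S2)] if $y$ is an observation and $sy\in W$, then $sy\in L$;
\item[(S3)] if $s\in T$, then $s\in F$;
\item[(S4)] either $s\in T$, or $se\in L\cap W$ for some event $e$.
\end{enumerate}
\end{definition}

This is their Definition~6.3. Conditions (S1) and (S2) are safety, their
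Definition~2.8, which we also impose at the empty sequence. Given the length
bound, (S4) says that every joint execution extends to one in $T$, and by (S3)
that extension is a goal execution.

A \emph{label map} $h$ sends each action to a non-empty set of new actions, and
each observation to a non-empty set of new observations, which we call
\emph{readings}. If $z\in h(y)$, then $y$ is a \emph{source} of $z$. An
\emph{observation map} leaves actions unchanged. It is \emph{finite} if there
are finitely many observations and readings. Put
$h(e_1\cdots e_k)=h(e_1)\cdots h(e_k)$, and extend $h$ to languages by taking
unions. Applying $h$ to every edge label turns $P$ into the plan
$h(P)=(h(L),h(T))$, and turns $G$ into the problem
\[
 h(G)=\bigl(h(W),\ h(W)\setminus h(W\setminus F)\bigr).
\]

\begin{definition}[survival]
A solution $P$ of $G$ \emph{survives} $h$ if $h(P)$ solves $h(G)$. The map is
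\emph{strongly destructive} on $G$ if no solution survives, and \emph{strongly
non-destructive} if every solution survives.
\end{definition}

\begin{definition}[confusable]
Two events, or two event sequences, $s$ and $r$ are \emph{confusable}, written
$s\sim r$, if $h(s)\cap h(r)\neq\emptyset$.
\end{definition}

Applying (S3) for $h(P)$ at a common image shows that every survivor satisfies
\begin{equation}\label{eq:K}
 s\in T,\quad r\in W,\quad s\sim r\quad\Longrightarrow\quad r\in F .
\end{equation}

Relabeling can also break safety, and our reductions rely on this.

\begin{example}[safety need not be preserved]
Let $W$ consist of the prefixes of $yup$, $y'up'$, and $y'v$, where $u,v$ are
actions and $y,y',p,p'$ are observations. Let $L$ consist of the prefixes of
$yup$ and $y'v$. This plan is safe. Map both $y$ and $y'$ to a single reading
$z$, and fix the other events. Then $zu$ is a joint execution, and
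$zup'\in h(W)\setminus h(L)$. Thus Lemma~6.5 of \citet{SGSO}, that label maps
preserve safety, does not hold as stated. Its proof examines only the pairs of
vertices that are reached together before the map is applied.
\end{example}

\section{Does every plan survive?}\label{sec:all}

In this section all alphabets are finite and $h$ is any label map. Call
$s\in W$ \emph{viable} if it is an execution of some solution of $G$.

\begin{theorem}[strong non-destructiveness]\label{thm:all}
The map $h$ is strongly non-destructive on $G$ if and only if the following
hold for every viable $s$ and every $r\in W$ with $s\sim r$:
\begin{enumerate}
\item[(i)] if $s\in F$, then $r\in F$;
\item[(ii)] if $y\sim y'$ are observations and $ry'\in W$, then $sy\in W$.
\end{enumerate}
For state-determined $G$, this can be decided in time polynomial in the sizes
of $G$ and $h$.
\end{theorem}

\begin{proof}
Assume (i) and (ii), and let $(L,T)$ be a solution. Every $s\in L$ that is
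confusable with a word of $W$ lies in $W$. This follows by induction on length,
using (S1) if the last event is an action and (ii) if it is an observation.
Hence, if $t$ is a joint execution of $h(P)$ on $h(G)$, every $s\in L$ with
$t\in h(s)$ is a joint execution of $P$ on $G$. The length bound, (S1), and
(S4) therefore carry over to $h(P)$. Condition (i) gives (S3), and condition
(ii) with $y=y'$ gives (S2).

Conversely, suppose that a condition fails at $s$ and $r$. Take a solution
$(L,T)$ with $s\in L$ and discard its words outside $W$. What remains is a
finite solution. If (i) fails, add $s$ to $T$. The result is a solution that
violates~\eqref{eq:K}.

If (ii) fails, choose $t\in h(sy)\cap h(ry')$, where $sy\notin W$. If
$t\in h(W\setminus F)$, add $sy$ to both $L$ and $T$. This again gives a
solution that violates~\eqref{eq:K}. Otherwise, every $s'\in L$ with
$t\in h(s')$ is a goal execution ending in an observation. Put each such $s'$
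in $T$ and delete its proper extensions. Then pick an action $u$, and add $sy$
and $syu$ to $L$ but not to $T$. The plan still solves $G$. Let $u'\in h(u)$.
If $tu'\notin h(W)$, then $h(P)$ violates (S1) at $t$. If $tu'\in h(W)$, then
$h(P)$ violates (S4) at $tu'$, whose only preimage in $L$ is $syu$.

For the algorithm, call a vertex \emph{winning} if the problem is solvable when
started there. Ignoring edges with empty labels, the winning vertices form the
least set that contains
\begin{itemize}
\item each action vertex that is a goal or has an edge into the set, and
\item each observation vertex all of whose edges enter the set, provided that
it has an edge or is a goal.
\end{itemize}
Backchaining computes this set. An execution $s$ is viable exactly when all the
vertices it visits are winning. Indeed, the continuations of a joint execution
in a solution form a solution from the vertex reached. In the other direction,
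attach to each prefix of $s$ a solution from the vertex that it reaches, keep
only words of $W$, and take the union. It therefore suffices to search the
pairs of vertices reached by pairs $s\sim r$, keeping the first component
winning, and to test (i) and (ii) at each pair.
\end{proof}

For a general p-graph, passing to a state-determined presentation preserves
$(W,F)$ and gives an exponential-time algorithm.

\section{Computations as observation sequences}\label{sec:links}

In both reductions, the world recites a word describing one step of a
computation. Survival then forces a plan that commits at one step to commit at
the next. This section defines the words.

Let $M$ be a deterministic Turing machine on a one-way infinite tape. Assume
that, started on the blank tape, it makes at least three steps and never moves
off the left end. It halts when no rule applies. Halting of such machines is
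$\Sigma^0_1$-complete.

Following \citet{Bennett}, we make steps invertible by logging them. A
\emph{configuration of width $n$}, where always $n\ge4$, is a word
$C\in\Gamma^n$. Each letter records a tape symbol, possibly the head and its
state, and a log entry, which is blank or a rule of $M$. Exactly one cell holds
the head. Let $\age(C)$ be the number of non-blank log entries.

The successor $f(C)$ is defined when a rule applies, the rule keeps the head
within the $n$ cells, and the last log entry is blank. To obtain it, apply the
rule, shift the log one cell to the right, and enter the rule in the first
cell. Thus $f$ is injective and increases age by one. Call $C$ \emph{stuck} if
a rule applies to it but $f(C)$ is undefined.

For a given width, let $C_0$ be the initial configuration with a blank log. Its
\emph{orbit} is $C_0,C_1,\dots,C_k$, where $C_{i+1}=f(C_i)$ and $f(C_k)$ is
undefined. Then $3\le k\le n$, the configuration $C_0$ has no predecessor, and
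\begin{equation}\label{eq:halt}
 M\text{ halts}\quad\Longleftrightarrow\quad
 C_k\text{ is not stuck for some width }n.
\end{equation}

Let $N=3|\Gamma|n$. Index the positions of a word of length $N$ by the triples
$(i,j,\gamma)\in\{1,\dots,n\}\times\mathbb Z_3\times\Gamma$, in lexicographic
order. Those with middle coordinate $j$ form \emph{track} $j$. A configuration
$C=\gamma_1\cdots\gamma_n$ is represented by the set of positions
\[
 [C]=\{(i,\ \age(C)\bmod 3,\ \gamma_i): 1\le i\le n\}.
\]

\begin{definition}[link]
If $f(C)$ is defined, the \emph{link} $\lambda(C)\in\{0,1,*\}^N$ has $1$ on
$[C]\cup[f(C)]$, has $0$ on the rest of those two tracks, and has $*$ throughout
the third track. Its \emph{age} is $\age(C)$. It is \emph{stuck} if $f(C)$ is
stuck. Its \emph{answer} is $\ansA$ if its age is $0$ or $1$ modulo $4$, and
$\ansB$ otherwise.
\end{definition}

The \emph{orbit links} are $\lambda(C_0),\dots,\lambda(C_{k-1})$. Note that
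$\lambda(C_{i-1})$ and $\lambda(C_{i+1})$ have ages of equal parity but
opposite answers. Say that two words \emph{clash} if at some position one has
$0$ and the other has $1$.

\begin{lemma}[properties of links]\label{lem:links}
Let $C$ and $D$ have equal width.
\begin{enumerate}
\item[(a)] The links of any given age modulo $4$ form a regular language, and
so do the stuck links. Automata for them can be computed from $M$.
\item[(b)] There is an ultimately periodic infinite word $\sigma$, computable
from $M$, whose prefix of length $3|\Gamma|n$ is the link $\lambda(C_1)$ of
width $n$, for every $n\ge4$.
\item[(c)] The link $\lambda(D)$ has $1$ throughout $[C]$ if and only if $C=D$
or $C=f(D)$.
\item[(d)] Distinct links $\lambda(C)$ and $\lambda(D)$ do not clash if and
only if $D=f(C)$ or $C=f(D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), an automaton reads one cell at a time. It checks the format, counts
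log entries modulo $12$, and verifies the step and the shift of the log by
comparing adjacent cells. Being stuck depends only on the head's cell, on
whether that cell is at an end, and on the last log entry.

For (b), both $C_1$ and $C_2$ are blank beyond the third cell, and their first
three cells do not depend on $n$.

For (c), the set of $1$s on any track of $\lambda(D)$ is $[D]$, $[f(D)]$, or
empty, and each set $[\,\cdot\,]$ has exactly $n$ elements.

For (d), if the ages agree modulo $3$, then $C\ne D$ are written on the same
track and the links clash. Otherwise we may assume that
$\age(D)\equiv\age(C)+1\pmod 3$. There is then exactly one track on which
neither link has $*$. It carries $f(C)$ in one link and $D$ in the other.
\end{proof}

Both reductions use the five actions $\mathsf{go}$, $\mathsf{quit}$,
$\mathsf{commit}$, $\ansA$, and $\ansB$. For a word $w=w_1\cdots w_j$ of
observations or readings, write
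\[
 \rd{w}=\go w_1\go w_2\cdots\go w_j .
\]

\section{Does any plan survive?}\label{sec:some}

\begin{definition}[conflation]
An observation map is a \emph{conflation} if any two of its images $h(y)$ and
$h(y')$ are equal or disjoint.
\end{definition}

A conflation merges observations into classes, and each reading reveals the
class and nothing more. We show that a single exception to this pattern is
enough to simulate a Turing machine.

\subsection{Hardness}

\begin{theorem}[one overlap suffices]\label{thm:overlap}
Fix an observation map $h$ that is not a conflation. From $M$ one can compute a
state-determined problem $G$ with five actions, such that $G$ and $h(G)$ are
both solvable, and some solution of $G$ survives $h$ if and only if $M$ halts.
\end{theorem}

\begin{proof}
There are observations $y_0,y_1$ and readings $z_0,z_1$ with
\[
 z_0\in h(y_0)\cap h(y_1),\qquad z_1\in h(y_1)\setminus h(y_0).
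\]
Write links and $\sigma$ with $y_1$ for $1$, and with $y_0$ for both $0$ and
$*$. Nothing is lost, since the starred track is the one without a $1$.
Identify a word in $\{y_0,y_1\}^N$ with the set of positions that hold $y_1$.
Such a word is a \emph{fragment} if it includes no set $[C]$ of its width. The
fragments form a regular language, because an automaton can guess $C$ cell by
cell and regular languages are closed under complement.

A link of even age poses the \emph{question} $(y_1,y_0)$, and a link of odd age
poses the question $(y_0,y_1)$. A fragment poses both questions, and its answer
is $\ansA$.

\smallskip\noindent\emph{The problem.}
Let $W$ consist of the prefixes of these words:
\begin{enumerate}
\item $\rd w$, for every $w\in Y^*$;
\item $\rd w\quit$, whenever $w$ is not a prefix of $\sigma$;
\item $\rd w\commit x\go x'\alpha$, whenever $w$ is a fragment or a link that
is not stuck, $w$ poses $(x,x')$, and $\alpha$ is its answer;
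\item $\rd w\commit x\go x'$, whenever $w$ is a stuck link that poses $(x,x')$.
\end{enumerate}
Let $F$ consist of the words of kinds 2 and 3, that is, the executions ending
in $\mathsf{quit}$, $\ansA$, or $\ansB$. By Lemma~\ref{lem:links}(a,b), a
deterministic automaton for these languages can be computed. It gives a
state-determined problem $G$.

To solve $G$, read $12|\Gamma|$ observations and quit if that is possible. If
it is not, the word read is the link $\lambda(C_1)$ of width $4$, which is not
stuck, so commit and give its answer. The same rule solves $h(G)$: when
quitting is unavailable there, that link is the only preimage of the readings.

\smallskip\noindent\emph{If $M$ halts, a solution survives.}
Choose a width for which $C_k$ is not stuck, so that no orbit link is stuck.
Let $S$ consist of the orbit links and all fragments of that width. Let $T$
consist of the words $\rd w\quit$ with $w\in Y^N\setminus S$ and the words of
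kind 3 with $w\in S$. Let $L$ be the set of prefixes of $T$. Since
$\lambda(C_1)\in S$, we have $T\subseteq F$. The plan accepts every observation
that can follow one of its actions, so it solves $G$.

Now $h(L)\subseteq h(W)$ has bounded length and is the set of prefixes of
$h(T)$. This gives (S1) and (S4) for the mapped plan. Condition (S3) holds
because an execution is a goal precisely when it ends in one of three actions.
Before the decision to quit or commit, the plan accepts every observation, so
(S2) holds there as well. For (S2) after a commitment, it suffices to prove the
following.
\begin{quote}
Suppose $w\in S$, and $w'$ is a link or fragment posing a question $q$, and
$t\in h(w)\cap h(w')$. Then some $w''\in S$ poses $q$ and has $t\in h(w'')$.
\end{quote}
If $w'\in S$, take $w''=w'$. Otherwise $w'$ is a link outside the orbit, and we
take $w''=w\cap w'$. At each position $w''$ agrees with $w$ or with $w'$, so
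$t\in h(w'')$. Suppose that $w''$ included some $[C]$. Then $w$ would be an
orbit link, and $C$ would lie in the orbit by Lemma~\ref{lem:links}(c). The
same lemma would make $w'$ an orbit link, since $f$ is injective and $C_0$ has
no predecessor. Hence $w''$ is a fragment. It lies in $S$ and poses $q$.

\smallskip\noindent\emph{If a solution survives, $M$ halts.}
Let $(L,T)$ survive. While the world recites $\sigma$, the plan can neither
terminate nor quit, and by (S2) it must accept the next letter after each
$\mathsf{go}$. Its joint executions are bounded, so it commits at some prefix
of $\sigma$. That prefix has length $3|\Gamma|n$ for some $n\ge4$, and so it is
$\lambda(C_1)$. Fix this width. Call an index $i$ \emph{committed} if
$\rd{\lambda(C_i)}\commit\in L$. We know that $1$ is committed. We claim that
if $1\le i\le k-2$ is committed, then so is $i+1$.

Let $t_j$ be the word of $N$ readings with $z_1$ on $[C_j]$ and $z_0$
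elsewhere. For $w\in\{y_0,y_1\}^N$, we have $t_j\in h(w)$ exactly when
$w\supseteq[C_j]$. So for $1\le j\le k-1$,
\begin{equation}\label{eq:two}
 \text{the only links or fragments with image $t_j$ are }
 \lambda(C_{j-1})\text{ and }\lambda(C_j).
\end{equation}
The links $\lambda(C_{i-1})$ and $\lambda(C_{i+1})$ pose the same question,
say $(y_c,y_{1-c})$. Put
\[
 \rho=\commit z_c\go z_{1-c}.
\]
These two readings can arise from that question. They cannot arise from the
other question, which is the one $\lambda(C_i)$ poses, because
$z_1\notin h(y_0)$. By~\eqref{eq:two}, the word $\rd{t_{i+1}}\rho$ has exactly
one preimage in $W$, and it begins with $\rd{\lambda(C_{i+1})}$. Likewise
$\rd{t_i}\rho$ has exactly one preimage in $W$, and it begins with
$\rd{\lambda(C_{i-1})}$.

Since $i$ is committed, $\rd{t_{i+1}}\commit$ is a joint execution of $h(P)$ on
$h(G)$. By (S2) it continues with $z_c$. The result is not a goal, so by (S3)
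and (S4) it continues with the only available action, $\mathsf{go}$. By the
same reasoning it continues with $z_{1-c}$, and then with the answer $\alpha$
of $\lambda(C_{i+1})$. Hence $L$ contains a word
\[
 s=\rd w\commit v\go v'\alpha
 \qquad\text{with}\qquad \rd{t_{i+1}}\rho\,\alpha\in h(s).
\]
Because $\rd w\in W$, condition (S1) for $P$ shows that $w$ is a link or a
fragment. By~\eqref{eq:two}, it is $\lambda(C_i)$ or $\lambda(C_{i+1})$.

Suppose that $w=\lambda(C_i)$. Then $\rd{t_i}\rho\,\alpha\in h(s)$ too. The
prefix $\rd{t_i}\rho$ is a joint execution, and the only action that $h(G)$
offers there is the answer of $\lambda(C_{i-1})$. That answer differs from
$\alpha$, contrary to (S1). Thus $w=\lambda(C_{i+1})$, which proves the claim.

It follows that $k-1$ is committed. If $\lambda(C_{k-1})$ were stuck, the joint
execution $\rd{\lambda(C_{k-1})}\commit$ would have no extension in $F$. So
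$C_k$ is not stuck, and $M$ halts by~\eqref{eq:halt}.
\end{proof}

\subsection{Conflations}

For the remaining maps, a long survivor can be shortened.

\begin{lemma}[short survivors]\label{lem:short}
Let $h$ be a finite conflation, and let $G$ be a state-determined problem with
$p$ vertices and finitely many actions. If some solution survives, then one
survives whose executions all have length less than $2^{2p+1}$.
\end{lemma}

\begin{proof}
Readings in the same image are interchangeable in every mapped language. We may
therefore replace each image by one symbol and regard $h$ as a function.

Deleting from a survivor the words $s$ with $h(s)\notin h(W)$ changes neither
set of joint executions, and leaves a finite survivor. Among the survivors with
$h(L)\subseteq h(W)$, choose $(L,T)$ with $|h(L)|$ least. Let $\delta(s)$ be
the vertex of $G$ reached by $s$, or $\bot$ if $s\notin W$. For $t\in h(L)$ put
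\[
 Q(t)=\{\delta(s):s\in W,\ h(s)=t\},\qquad
 R(t)=\{\delta(s):s\in L,\ h(s)=t\}.
\]
The pair $(Q(t),R(t))$ takes at most $2^{2p+1}$ values. If $L$ has a word of
length $2^{2p+1}$, then some $t'\in h(L)$ has a proper prefix $t$ with the same
pair. For $K\in\{L,T\}$, define
\begin{align*}
 K'={}&\{s\in K: t\text{ is not a prefix of }h(s)\}\\
 &\cup\{sx: s,s'\in L,\ h(s)=t,\ h(s')=t',\ \delta(s)=\delta(s'),\ s'x\in K\}.
\end{align*}
The set $L'$ is finite and prefix-closed. Its words alternate correctly, since
$Q(t)=Q(t')\neq\emptyset$. Since $R(t)=R(t')$, the sets $L$ and $L'$ contain
the same preimages of $t$. So (S1)--(S4) are unaffected, in $G$ and in $h(G)$,
outside the part of the plan that lies over $t$ and its extensions.

Consider a joint execution $sx$ of the new plan on $G$, with $h(s)=t$. Its
successors and its membership in $T'$ are the union of those of a non-empty
family of old joint executions $s'x$. All of these reach the same vertex as
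$sx$. Conditions (S1)--(S4) are preserved by such unions, so $(L',T')$ solves
$G$.

Finally, $R(t)=R(t')$ gives $tx\in h(K')\Leftrightarrow t'x\in h(K)$. Since
$Q(t)=Q(t')$, the words $tx$ and $t'x$ reach the same vertices of $h(G)$. So
the conditions at $tx$ for the new mapped plan are the conditions at $t'x$ for
the old one. Thus $(L',T')$ survives. But $h(L')\subseteq h(W)$ and
$|h(L')|<|h(L)|$, a contradiction.
\end{proof}

\begin{theorem}[dichotomy]\label{thm:dichotomy}
Fix a finite observation map $h$. The problem of deciding whether $h$ is
strongly destructive on a given planning problem, with finitely many actions,
is decidable if $h$ is a conflation. Otherwise it is $\Pi^0_1$-complete, even
for state-determined problems $G$ with five actions such that $G$ and $h(G)$
are solvable.
\end{theorem}

\begin{proof}
Whether a given plan survives is decidable, since Definition~\ref{def:solves}
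amounts to finiteness and inclusion tests on regular languages. Plans can be
enumerated, so the problem is in $\Pi^0_1$. For a conflation, pass to a
state-determined presentation and test the finitely many candidates allowed by
Lemma~\ref{lem:short}. For any other map, apply Theorem~\ref{thm:overlap}.
\end{proof}

\citet{SGSO} propose to study destructiveness through \emph{homomorphic}
solutions, in which joint executions associate each plan vertex with exactly
one problem vertex. That restriction does not restore decidability.

\begin{corollary}\label{cor:size}
Let $h$ be a finite observation map that is not a conflation. It is undecidable
whether some homomorphic solution of a given state-determined problem survives
$h$. Moreover, no computable function of the size of the problem bounds the
size of a smallest survivor, when one exists.
\end{corollary}

\begin{proof}
Present the survivor in Theorem~\ref{thm:overlap} as a tree with one vertex for
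each word of $L$. Since $L\subseteq W$ and $G$ is state-determined, it is
homomorphic. The other direction of that proof applies to all plans. A
computable size bound would decide strong destructiveness by exhaustive search.
\end{proof}

\section{Total planning problems}\label{sec:total}

The preceding reduction withholds actions at some vertices. An action is
available after a history in $h(G)$ as soon as it is available after one
preimage of that history, and one may wonder whether this convention alone
causes the undecidability. It does not.

\begin{definition}[total]
A planning problem is \emph{total} if every action is available at every action
vertex, and some observation is available at every observation vertex.
\end{definition}

If $G$ is total and $h$ is an observation map, then $h(G)$ is total too.

\subsection{Hardness}

\begin{definition}[grey zone]
A \emph{grey zone} of an observation map is a triple $(a,m,b)$ of observations
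with $a\sim m\sim b$ and $a\not\sim b$, such that every reading in $h(m)$ has a
one-sided source. Here an observation is \emph{one-sided} if it is confusable
with at most one of $a$ and $b$.
\end{definition}

The choice in Example~\ref{ex:threshold} now serves as a gadget. Attaching it
to a history keeps every survivor away from that history, while the plan
remains free to enter histories confusable with it.

\begin{theorem}[grey zones]\label{thm:grey}
Fix an observation map $h$, not necessarily finite, with a grey zone $(a,m,b)$.
From $M$ one can compute a total, state-determined problem $G$ with five
actions, such that $G$ and $h(G)$ are both solvable, and some solution of $G$
survives $h$ if and only if $M$ halts. The observation labels of $G$ are
Boolean combinations of $\{a\}$, $\{m\}$, and $\{b\}$.
\end{theorem}

\begin{proof}
Write links and $\sigma$ with $a,b,m$ in place of $0,1,*$. Two links of equal
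width are then confusable exactly when they do not clash. By
Lemma~\ref{lem:links}(d),
\begin{equation}\label{eq:near}
 \text{the links confusable with }\lambda(C_i)\text{ are the orbit links }
 \lambda(C_j)\text{ with }|i-j|\le1.
\end{equation}

\smallskip\noindent\emph{The problem.}
Every $\rd w$ with $w\in Y^*$ is an execution. At $\rd w$ the robot may go on,
or make a decision $d\in\{\mathsf{quit},\mathsf{commit}\}$. Call
$(w,\mathsf{quit})$ \emph{barred} if $w$ is a prefix of $\sigma$. Call
$(w,\mathsf{commit})$ \emph{barred} if $w$ is not a link or is a stuck link.
The pair $(w,d)$ poses the following questions.
\begin{center}
\begin{tabular}{lll}
\hline
Question & Posed when & Correct answer\\
\hline
$(b,a)$ & always & $\ansA$\\
$(b,b)$ & always & $\ansB$\\
$(b,m)$ & $(w,d)$ is barred & $\ansA$ or $\ansB$\\
$(a,a)$ & $d=\mathsf{commit}$ and $w$ is a link of even age & the answer of $w$\\
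$(a,b)$ & $d=\mathsf{commit}$ and $w$ is a link of odd age & the answer of $w$\\
\hline
\end{tabular}
\end{center}
The goal executions are the words $\rd w\,d\,x\go x'\alpha\,a$ in which $(w,d)$
poses $(x,x')$ and $\alpha$ is correct. Their prefixes are executions. Every
action not yet accounted for leads to a trap, where all actions are available,
the observation is always $a$, and no goal can be reached. By
Lemma~\ref{lem:links}(a,b), this describes a computable, total,
state-determined problem.

To solve $G$, quit at once, and answer $\ansB$ if the question ends in $b$ and
$\ansA$ otherwise. To solve $h(G)$, quit at once, and answer $\ansA$ if the
second reading lies in $h(a)$ and $\ansB$ otherwise.

\smallskip\noindent\emph{If $M$ halts, a solution survives.}
Choose a width for which $C_k$ is not stuck. For $w\in Y^N$, let $d(w)$ be
$\mathsf{commit}$ if $w$ is an orbit link, and $\mathsf{quit}$ otherwise. No
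pair $(w,d(w))$ is barred. For one-sided $y$, let $\alpha(y)=\ansA$ if
$y\not\sim b$, and $\alpha(y)=\ansB$ otherwise. Let $T$ consist of
\begin{enumerate}
\item the words $\rd w\,d(w)\,b\go y\,\alpha(y)\,a$, for $w\in Y^N$ and
one-sided $y$;
\item the words $\rd w\commit a\go x'\alpha\,a$, for each orbit link $w$, where
$(a,x')$ is its question and $\alpha$ its answer.
\end{enumerate}
Let $L$ be the set of prefixes of $T$. These words have bounded length and
distinguish only finitely many classes of observations, so they define a
p-graph.

We first verify~\eqref{eq:K}, which gives (S3) in both $G$ and $h(G)$. Let
$r\in W$ be confusable with $s\in T$. Then $r$ has the same actions as $s$, and
its question starts with the same letter, since $a\not\sim b$. Suppose that $s$
is of the first kind. If it answers $\ansA$, then $y\not\sim b$, so the
question in $r$ is not $(b,b)$. If it answers $\ansB$, then $y\not\sim a$, so
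that question is not $(b,a)$. Either way the answer is correct in $r$. If $s$
is of the second kind, then $r$ has the same question. It therefore passes
through a link that is confusable with $w$ and has the same parity of age.
By~\eqref{eq:near} that link is $w$, so $r=s\in F$.

Next we verify (S2). The plan accepts every observation before its decision,
and it accepts the final $a$, so only the questions matter. In $G$ it is ready
for $(b,a)$ and $(b,b)$, since $a$ and $b$ are one-sided, and for the question
of each link at which it commits. No other question is posed to it. In $h(G)$,
a first reading in $h(b)$ is followed by a reading in $h(a)\cup h(b)\cup h(m)$.
Each of these has a one-sided source, so words of the first kind cover them. A
first reading in $h(a)$ arises only after $\rd t\commit$, from the question of
some link $w'$ with $t\in h(w')$. Here $t$ is also an image of an orbit link.
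By~\eqref{eq:near}, $w'$ is an orbit link, and its word of the second kind
covers both readings.

In both problems, totality gives (S1). A joint execution that is not terminal
continues either with an action of the plan, which is available, or with an
observation of the world, which the plan accepts. This gives (S4).

\smallskip\noindent\emph{If a solution survives, $M$ halts.}
Let $(L,T)$ survive. We use repeatedly that every joint execution, in $G$ or in
$h(G)$, extends to a terminal one, and that the latter is a goal execution.

First, if $\rd w\,d\in L$, then $(w,d)$ is not barred. Otherwise the world can
pose $(b,m)$, and so $T$ contains a word $\rd w\,d\,b\go m\,\alpha\,a$.
Replacing this $m$ by $a$ or by $b$ gives two executions confusable with it.
One of them has the wrong answer, contrary to~\eqref{eq:K}.

Along $\sigma$, therefore, the plan does not quit. Nor does it enter the trap
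or go on forever. So it commits at a link, which is $\lambda(C_1)$ for some
width. Fix that width and define committed indices as before. Suppose that
$1\le i\le k-2$ is committed. Choose
$t\in h(\lambda(C_i))\cap h(\lambda(C_{i+1}))$. Let $(a,x')$ be the question
shared by $\lambda(C_{i-1})$ and $\lambda(C_{i+1})$, and choose $z\in h(a)$ and
$z'\in h(x')$. Starting from the joint execution $\rd t\commit$, condition (S2)
and extension to a goal give a joint execution
\[
 \rd t\commit z\go z'\alpha\,z''\in h(T),\qquad z''\in h(a).
\]
Let $s\in T$ be a preimage, beginning with $\rd w\commit$. This decision is not
barred, so $w$ is a link. Through $t$, it is confusable with both
$\lambda(C_i)$ and $\lambda(C_{i+1})$. By~\eqref{eq:near} it is one of these
two. If $w=\lambda(C_i)$, then $s$ is confusable with both of the executions
\[
 \rd{\lambda(C_{i\pm1})}\commit a\go x'\alpha\,a .
\]
One of them has the wrong answer, contrary to~\eqref{eq:K}. Hence $i+1$ is
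committed.

By induction, $k-1$ is committed. That decision is not barred, so $C_k$ is not
stuck, and $M$ halts.
\end{proof}

\subsection{Which sensors have grey zones?}

The detector of Example~\ref{ex:threshold} has a grey zone, since
$h(m)=h(a)\cup h(b)$. So does the usual model of bounded measurement error.

\begin{example}[bounded additive noise]\label{ex:noise}
Let $Y$ be $\mathbb R^\ell$ or $\mathbb Z^\ell$, and let $h(y)=y+E$, where
$E\subset Y$ is bounded and has at least two points. Choose a linear functional
$\varphi$ for which $\omega=\sup\varphi(E)-\inf\varphi(E)$ is positive. Choose
$e,e'\in E$ with $\varphi(e-e')>\omega/2$, and put $b=e-e'$, $a=-b$, and $m=0$.
Two observations are confusable exactly when their difference lies in $E-E$, on
which $|\varphi|\le\omega$. So $a\sim m\sim b$ and $a\not\sim b$. Any $y$
confusable with both $a$ and $b$ has $|\varphi(y)|\le\omega-\varphi(b)$, which
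confines $\varphi(y)$ to an interval of length less than $\omega$. The sources
of a reading $z$ form the set $z-E$, whose image under $\varphi$ has diameter
$\omega$. Hence one of them is one-sided, and Theorem~\ref{thm:grey} applies,
however small the noise.
\end{example}

A grey zone requires confusability to be non-transitive. For total problems,
undecidability requires this too.

\begin{theorem}[transitive confusability]\label{thm:transitive}
Let $h$ be a finite observation map for which $\sim$ is transitive, and let
$\pi$ send each observation to its equivalence class. On a total problem $G$
with finitely many actions, $h$ is strongly destructive if and only if $\pi(G)$
has no solution. In particular, this is decidable.
\end{theorem}

\begin{proof}
Discard readings that have no source. Extend $\pi$ to send each reading to the
class of its sources, and to fix actions. Then $t\in h(s)$ implies
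$\pi(t)=\pi(s)$, and $s\sim r$ holds exactly when $\pi(s)=\pi(r)$.

Given a solution of $\pi(G)$, let $L$ and $T$ be the preimages under $\pi$ of
its two languages, among words of actions and observations. Then $h(L)$ and
$h(T)$ are the corresponding preimages among words of actions and readings. In
both $G$ and $h(G)$, a joint execution projects to a joint execution on
$\pi(G)$. This gives the length bound, (S2), and (S3). Totality gives (S1). It
also gives (S4), since any action of the given solution is available, and after
an action the world supplies an observation. So $(L,T)$ survives.

Conversely, let $(L,T)$ survive, and consider $(\pi(L),\pi(T))$ on $\pi(G)$. A
joint execution has the form $\pi(s)=\pi(r)$ with $s\in L$ and $r\in W$. For
any such $s$ and $r$, it lifts to a joint execution $t\in h(s)\cap h(r)$ on
$h(G)$. The length bound and (S4) follow by projection, and (S1) follows from
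totality. For (S2), choose $r$ to admit an observation in the required class.
For (S3), use~\eqref{eq:K}. Finally, solvability of $\pi(G)$ is decided by
backchaining in a state-determined presentation.
\end{proof}

Non-transitivity needs at least three observations and two readings. Thus the
detector of Example~\ref{ex:threshold} is a smallest map that is undecidable on
total problems. Nor can transitivity be relaxed.

\begin{corollary}
Every reflexive, symmetric, non-transitive relation on a finite set $Y$ is the
confusability relation of an observation map whose strong destructiveness is
undecidable on total problems.
\end{corollary}

\begin{proof}
View the relation as a graph, and let $h(y)$ be the set of maximal cliques
containing $y$. This map has the given confusability relation. Choose
$a\sim m\sim b$ with $a\not\sim b$. A maximal clique with no one-sided member
would contain both $a$ and $b$, which is impossible. So $(a,m,b)$ is a grey
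zone.
\end{proof}

\section{Related work}\label{sec:related}

The two questions treated here are due to \citet{SGSO}. The hardness results in
that paper concern filters: minimizing the number of readings of a
non-destructive map is NP-hard, even approximately. Later work explores the
boundary between feasible and infeasible designs \citep{GOS}, searches for
plans together with disclosure policies \citep{ZSO}, and computes all sensors
under which a problem can be solved \citep{ZS20}. \citet{ZS21} prove
PSPACE-hardness of minimization for nondeterministic filters. We know of no
earlier undecidability result for strong destructiveness, and of no earlier
decision procedure for strong non-destructiveness.

\citet{ZS20} allow overlapping sensor images and still obtain an algorithm.
There is no conflict with our results, because they seek a new plan written
over the readings. That is a game of one player with imperfect information
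against nature, to which the subset construction of \citet{Reif} applies.
Strong destructiveness concerns plans of the form $h(P)$ in which $P$ solves
the original problem. Also, \citet{ZSO} and \citet{ZS20} impose safety and
progress separately at each pair of vertices reached together. Our theorems are
about the original, language-based definition, in which a plan with overlapping
labels behaves as its state-determined presentation does. We make no claim
about the vertex-wise variant.

The closest antecedent of our reductions is the work of \citet{BvdB}, which
continues the study of teams with imperfect information begun by \citet{PR}. In
their consensus games, two players must make the same decision. That decision
spreads along chains of indistinguishable plays, and the chains can encode
computations, so solvability is undecidable. We borrow the idea of letting one
play encode two consecutive rows of a computation. Constraints that tie a
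strategy's choices across related plays are studied in general by \citet{MP}.
In the present setting there is a single robot, a fixed memoryless map, and no
requirement of agreement. The propagation has to be extracted from survival
itself, and this is the role of the questions, fragments, and barred decisions.

\section{Conclusion}\label{sec:conclusion}

Over finite alphabets, whether every solution of a state-determined problem
survives a label map can be read off from pairs of vertices. Whether some
solution survives a fixed finite observation map is decidable exactly when that
map is a conflation. Making every action available does not remove the
undecidability for a threshold detector or for bounded additive noise. A design
tool should therefore keep apart the question of whether a degraded robot can
perform a task and the question of whether it can do so by inheriting a plan.

Two classifications remain open. One concerns total problems, for maps whose
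confusability is non-transitive but which have no grey zone. The other is
strong destructiveness for maps that also degrade actions.

\end{document}
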